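# The Flattest Minima of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The flattest global minimum of a loss sets the largest step size at which any global minimum is stable for gradient descent. For deep linear networks, its sharpness is known exactly and grows linearly with the depth. In this paper, we determine it for ReLU networks with a quadratic loss and biases in the first layer only. First, we show that for $m$ layers of width $w$ and $n$ binary labels, the least sharpness is $\Theta(m/\min\{n,mw^2\})$. This holds for arbitrary distinct inputs, provided that the depth is at least logarithmic and a constant fraction of the network suffices to classify the data. Thus, depth does not sharpen the flattest minima until the parameters outnumber the samples. We then find the exact leading constant, for arbitrary vector-valued labels, once the number of parameters is a large enough multiple of $n$. We prove that near this optimum, the samples with the largest labels travel along nearly disjoint, balanced and coupled paths. Finally, we determine the order of the largest stable step size of SGD for every batch size.

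## 1 Introduction

A minimum is linearly stable for gradient descent (GD) with step size $\eta$ only if its sharpness, the top eigenvalue of the Hessian, is at most $2/\eta$ (Wu et al., 2018). Training often operates at this limit (Cohen et al., 2021). It is therefore natural to ask how flat the minima of a given architecture can be, and what a network must look like in order to be that flat.

Mulayoff & Michaeli (2020) answered both questions for linear networks with white inputs. With $m$ layers and end-to-end matrix $T$, the least sharpness is $2m\,\sigma_{\max}(T)^{2(1-1/m)}$. The flattest networks carry the most amplified signal along a dedicated path, with the same gain in every layer. Fang et al. (2026) recently completed this picture for arbitrary input covariances. Mulayoff & Michaeli also reported that the flattest minima found by training ReLU networks sharpen linearly with depth. For deep ReLU networks, however, the only result we know of that identifies the optimum uses one neuron per sample in every layer (Wen et al., 2023).

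Here we solve the problem for ReLU networks, from constant width upward. We start with an elementary lower bound, which says that the trace of the Hessian is at least of order $m$ and can at best be spread evenly over all available dimensions. Our main result is that ReLU networks achieve this bound up to a constant factor. In particular, linear growth with depth *fails* while there are more samples than parameters. We then show that with a linear amount of overparameterization the bound is asymptotically exact, and we deduce the structure of the nearly flattest networks. The proofs rest on a construction that prescribes the forward and backward signals of a network separately.

## 2 Problem Setting and Motivation

Consider the network
$$h_0=x,\qquad h_k=[W_kh_{k-1}]_+\quad(1\le k<m),\qquad f_\theta(x)=h_m=W_mh_{m-1},$$
with parameters $\theta=(W_1,\dots,W_m)$. The hidden layers have width $w$, and the input and output dimensions satisfy $d_x,d_y\le w$. The number of parameters is at most
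$$N=mw^2 .$$
The training inputs $x_1,\dots,x_n$ are distinct, have norm at most $R$, and have last coordinate $1$. This coordinate provides the first layer with a bias. We assume nothing else about the inputs.

The loss is $\hat{\mathbb E}\|y-f_\theta(x)\|^2$, where $\hat{\mathbb E}$ averages over the training set. Call $\theta$ *regular* if no hidden pre-activation vanishes on a training input, so that the loss is smooth near $\theta$. Let $\Omega$ be the set of regular parameters with zero loss. For $\theta\in\Omega$, the Hessian is
$$H_\theta=\frac2n\sum_{i=1}^n J_i^TJ_i,\qquad J_i=\frac{\partial f_\theta(x_i)}{\partial\theta}.$$
Its nonzero eigenvalues are those of $\frac2nK$, where $K=(J_iJ_{i'}^T)_{i,i'}$ is the Gram matrix of the gradients. We write $K=\sum_kK_k$, with $K_k$ the contribution of $W_k$. Our object of study is
$$\lambda^*=\inf_{\theta\in\Omega}\lambda_{\max}(H_\theta).$$
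Thus $2/\lambda^*$ is the supremum of the step sizes for which GD has a linearly stable point in $\Omega$.

We call $h_k$ the *forward signal*. Given $v\in\mathbb R^{d_y}$, the *backward signal* $\delta_k$ is the gradient of $v^Tf_\theta(x)$ with respect to the pre-activation $W_kh_{k-1}$. It vanishes on inactive neurons. The chain rule and Euler's identity for homogeneous functions give
$$\nabla_{W_k}(v^Tf_\theta)=\delta_kh_{k-1}^T,\qquad \delta_k^TW_kh_{k-1}=\delta_k^Th_k=v^Tf_\theta(x).\tag{1}$$

Two rescalings preserve both the function and regularity (Dinh et al., 2017).

- **Neuron rescaling.** Multiply the incoming weights of a neuron by $c>0$ and divide its outgoing weights by $c$. Its forward signal is multiplied by $c$, its backward signal is divided by $c$, and no other signal changes.
- **Layer rescaling.** Replace each $W_k$ by $W_k/\sqrt{c_k}$, where $c_k>0$ and $\prod_kc_k=1$. Then $K_k$ becomes $c_kK_k$.

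## 3 Warm-Up: One Sample at a Time

Fix $\theta\in\Omega$ and a sample $(x,y)$ with $y\ne0$. Take $v=y/\|y\|$ in (1), write $\bar h_k=h_k/\|h_k\|$, and define
$$g=(\delta_kh_{k-1}^T)_{k=1}^m,\qquad \psi=(\bar h_k\bar h_{k-1}^T)_{k=1}^m,$$
$$\gamma=\|x\|^{2/m}\|y\|^{2(1-1/m)},\qquad b_k=\Big(\frac{\|y\|}{\|x\|}\Big)^{1/m}\frac{\|h_{k-1}\|}{\|h_k\|}.$$
The number $b_k$ compares an equal share of the end-to-end gain with the gain of layer $k$, and $\prod_kb_k=1$. By (1), the $k$th blocks satisfy $\langle g_k,\psi_k\rangle=\sqrt\gamma\,b_k$. Since $\|\psi\|^2=m$, and $\sum_kb_k\ge m$ by the AM–GM inequality,
$$0\le\Big\|\frac g{\sqrt\gamma}-\psi\Big\|^2\le\frac{\|g\|^2}{\gamma}-m.\tag{2}$$
Hence $\|g\|^2\ge m\gamma$. Set $g=0$ and $\gamma=0$ for samples with $y=0$. Now $H_\theta\succeq2\hat{\mathbb E}[gg^T]$, and $H_\theta$ has at most $N$ rows. Keeping a single sample, or taking the trace, gives the following.

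**Lemma 1 (Lower bound).** *Every $\theta\in\Omega$ satisfies $\operatorname{tr}H_\theta\ge2m\hat{\mathbb E}\gamma$ and*
$$\lambda_{\max}(H_\theta)\ge2m\max\Big\{\frac{\max_i\gamma_i}{n},\ \frac{\hat{\mathbb E}\gamma}{N}\Big\}.$$

For labels $\pm1$ and $n\ge N$, this bound is only about $2/w^2$, with no growth in $m$. One might suspect that it is loose, since two natural classes of minima do sharpen linearly with depth (see App. I).

**Lemma 2 (When depth forces sharpness).** *Let $y_i\in\{\pm1\}$ and $\theta\in\Omega$.*

*i. We have $\lambda_{\max}(H_\theta)\ge2\sum_k\|W_k\|_{\rm F}^{-2}$.*

*ii. If $\delta_k$ is parallel to $h_k$ for all samples and layers, then $\lambda_{\max}(H_\theta)\ge2m/w^2$.*

Part (ii) covers every network that sends each sample through one neuron per layer. In such a network, two samples that share a connection pull it in the same direction. To meet Lemma 1, the gradients of different samples must instead cancel, although (1) forces them all to have the same inner product with $W_k$.

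## 4 Main Results

We use two assumptions, involving a constant $C$ that is specified in each theorem.

**A1** The network satisfies $w\ge C$ and $m\ge C\log(wR)$.

**A2** The labels lie in $\{\pm1\}$, and at least one of the following holds: (a) $N\ge Cn$; (b) some ReLU network $F$ with biases, having at most $m/2$ hidden layers of width at most $w/2$, satisfies $y_iF(x_i)>0$ for all $i$.

Case (a) allows arbitrary labels. Case (b) allows arbitrarily many samples, with no condition on the weights or the margin of $F$.

**Theorem 1 (Sharpness of flattest minima).** *There is a universal constant $C$ such that, under A1 and A2,*
$$\frac{2m}{\min\{n,N\}}\le\lambda^*\le\frac{Cm}{\min\{n,N\}}.$$

There are thus two regimes. Up to depth $n/w^2$, the least sharpness stays at order $1/w^2$. Beyond that depth it grows linearly, with a slope of order $1/n$. For example, suppose that the label equals the first input coordinate. Every global minimum of a linear network then has sharpness at least $2m$ (Marion & Chizat, 2024, Theorem 1). A ReLU network of constant width satisfying A1 has minima of sharpness $O(1)$ whenever $m\le n$.

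In the overparameterized regime we can find the leading constant, for general regression problems. Let $\tau=\max_i\|y_i\|$, and assume that $\tau>0$.

**Theorem 2 (Exact leading constant).** *For every $\varepsilon\in(0,1)$ and $d_y$ there is a constant $C$ such that, if A1 holds and $N\ge Cn$, then for arbitrary labels in $\mathbb R^{d_y}$,*
$$\frac{2m}{n}\,\tau^{2(1-\frac1m)}\le\lambda^*<(1+\varepsilon)\,\frac{2m}{n}\,\tau^{2(1-\frac1m)}.$$
*If the labels lie in $\{\pm1\}$, then at some $\theta\in\Omega$ the Hessian has exactly $n$ nonzero eigenvalues, all in $[(1-\varepsilon)\frac{2m}n,(1+\varepsilon)\frac{2m}n]$.*

This is the formula for linear networks, with the largest label in place of the largest singular value, divided by $n$. The geometry of the inputs has disappeared from it. The required number of parameters is optimal up to the constant: for labels of unit norm, Lemma 1 shows that the conclusion forces $N\ge n/(1+\varepsilon)$.

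Knowing the constant lets us describe all minima that come close to it. Call a sample *dominant* if $\|y_i\|=\tau$. With $\pm1$ or one-hot labels, every sample is dominant.

**Theorem 3 (Gains, coupling and separate paths).** *Let $\varepsilon\in(0,1)$, and let $\theta\in\Omega$ have sharpness at most $(1+\varepsilon)\frac{2m}n\tau^{2(1-1/m)}$. Then:*

*i. Every dominant sample has nearly equal gains: $\frac1m\sum_k(b_k-1)^2\le\varepsilon$.*

*ii. Its forward and backward signals are nearly coupled: $\frac1m\sum_k\sin^2\angle(\delta_k,h_k)\le\varepsilon$.*

*iii. Any two distinct dominant samples, with forward signals $h_k$ and $h_k'$, use nearly disjoint connections:*
$$\frac1m\sum_{k=2}^{m-1}\langle\bar h_k,\bar h'_k\rangle\langle\bar h_{k-1},\bar h'_{k-1}\rangle\le4\sqrt\varepsilon+\frac2m .$$

Parts (i) and (ii) are the nonlinear counterparts of the gain and coupling theorems of Mulayoff & Michaeli (2020). Part (iii) has no linear counterpart. Its terms are nonnegative, and it applies even to two samples with equal labels and almost equal inputs. So the single dedicated path of a linear network is replaced by one path per dominant sample. Note that the coupling cannot be exact when $\min\{n,N\}\gg w^2$, by Lemma 2(ii) and Theorem 1.

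Finally, consider SGD with batches of size $B$, drawn independently with replacement. Its linearization at $\theta\in\Omega$ is $\xi_{t+1}=(I-\eta\hat H_t)\xi_t$, where $\hat H_t$ is the Hessian of the batch loss. Call $\theta$ *stable* if $\sup_t\mathbb E\|\xi_t\|^2<\infty$ for every $\xi_0$. Let $\eta^*(B)$ be the supremum of the step sizes for which some $\theta\in\Omega$ is stable.

**Theorem 4 (Largest stable step size).** *There is a universal constant $C$ such that, under A1 and A2, for every $B\ge1$,*
$$\frac{\min\{B,n,N\}}{Cm}\le\eta^*(B)\le\frac{\min\{B,n,N\}}{m}.$$

With a fixed batch size, the step size must therefore shrink like $1/m$ even in the regime where the least sharpness does not grow.

## 5 Proof of Theorem 1

The lower bound follows from Lemma 1, since $\|x_i\|\ge1$. The upper bound takes three steps. We first show that forward and backward signals can be prescribed. We then choose signals whose gradients cancel across samples. Last, we fit the computation of these choices into the given depth.

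### 5.1 Prescribing the signals

A *circuit* is a ReLU network with biases, applied to the input $x$. A quantity is *available at layer $l$* if, on the training set, it is an affine function of the activations of that layer. Layer $0$ is the input.

Take states $j\in\{1,\dots,S\}$. Each state has an output value $o_j\in\mathbb R$ and vectors $\alpha_j,\beta_j\in\mathbb R^S$ with
$$\alpha_j\ge0,\qquad\beta_j^T\alpha_j=1.$$
Give each sample a *route* of states $j_1,\dots,j_{m-2}$, whose first three states are common to all samples. Positive tables $G_k(j,j')$ then define its *amplitudes* by $A_1=1$ and $A_k=G_k(j_k,j_{k-1})A_{k-1}$. For Theorem 1, all tables will equal $1$.

**Lemma 3 (Routing).** *Suppose that a circuit of width $\omega$ makes $j_k$ available at layer $k-3$ for $3\le k\le m-2$, and that $w\ge\omega+7S+3$. Then there is a sequence of regular networks with scalar output, each satisfying $f(x)=A_{m-2}\,o_{j_{m-2}}$ on all training inputs, whose signals for $v=1$ converge on these inputs to*
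$$h_k=A_k\alpha_{j_k},\qquad\delta_k=\frac{f(x)}{A_k}\beta_{j_k}\qquad(1\le k\le m-2),$$
$$h_{m-1}=A_{m-2}\,e_{j_{m-2}},\qquad\delta_{m-1}=o_{j_{m-2}}\,e_{j_{m-2}}.$$
*Here $e_j$ is a standard basis vector, and all vectors are padded with zeros.*

The hypotheses on $\alpha_j$ and $\beta_j$ only express the nonnegativity of activations and the identity (1).

*Proof.* Fix a small $\kappa>0$ and let $\alpha_j^\kappa=(\alpha_j+\kappa\mathbf 1)/\beta_j^T(\alpha_j+\kappa\mathbf 1)$. This vector is strictly positive, and $\beta_j^T\alpha_j^\kappa=1$.

For each $k\le m-2$ we use three sets of $S$ neurons: *drivers* $D_k$ in layer $k-1$, *carriers* $X_k$ in layer $k$, and *sensors* $Z_k$ in layer $k+1$. The drivers will set the forward signal of the carriers, and the sensors will set their backward signal. As an exception, $D_1$ stands for $e_{j_1}$ times the constant input coordinate. The pre-activations are
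$$D_k[j]:\quad\sum_{j'}G_k(j,j')D_{k-1}[j'],\qquad\qquad X_k:\quad\sum_jD_k[j]\,\alpha_j^\kappa,$$
$$Z_k[j]:\quad\beta_j^TX_k+\sum_{j'}G_k(j,j')Z_{k-1}[j']-\sum_{j'}\frac{D_{k+1}[j']}{G_{k+1}(j',j)}.$$
In $Z_1$ we omit the second term and multiply the first by $1+\kappa$. In $Z_{m-2}$ we omit the third term. The output is $\sum_jo_jZ_{m-2}[j]/(1+\kappa)$.

*Gating.* We next switch off $D_k[j]$ and $Z_k[j]$ whenever $j\ne j_k$. For $D_2$, whose state is constant, we replace those pre-activations by $-1$. Every other driver or sensor with indices $k,j$ receives a large negative weight from two *inhibitors* of its own, placed in the preceding layer:
$$[\,j_k-j-\tfrac12\,]_+\qquad\text{and}\qquad[\,j-j_k-\tfrac12\,]_+ .$$
Both are inactive if $j=j_k$, and one is active otherwise. The inhibitors of $D_k$ read $j_k$ from layer $k-3$ of the circuit. Those of $Z_k$ read it from layer $k-1$, to which we copy it using two more neurons per layer.

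A chain of constant neurons supplies all biases. Unused neurons get bias $-1$ and no other connections. We perturb the biases of the circuit and of the copies, layer by layer, so that none of their pre-activations vanishes on the training set, while those of the inhibitors move by less than $1/4$. With large enough negative weights, the gates then work as intended. Each layer uses at most $\omega+7S+3$ neurons.

*Forward pass.* By induction, $D_k=A_ke_{j_k}$ and $X_k=A_k\alpha^\kappa_{j_k}$. Also $Z_1[j_1]=(1+\kappa)-1=\kappa$, and for $1<k<m-2$,
$$Z_k[j_k]=A_k+\kappa A_k-A_k=\kappa A_k .$$
Finally, $Z_{m-2}[j_{m-2}]=(1+\kappa)A_{m-2}$. So the network is regular and has the required output.

*Backward pass.* Put $\tilde f=f(x)/(1+\kappa)$. By downward induction, the active sensor $Z_k[j_k]$ has backward signal $\tilde f/A_k$. Hence $X_k$ has backward signal $\tilde f\beta_{j_k}/A_k$, with an extra factor $1+\kappa$ if $k=1$. For $k\ge2$, the active driver $D_k[j_k]$ receives from $X_k$ and $Z_{k-1}$ the total
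$$\frac{\tilde f}{A_k}\,\beta_{j_k}^T\alpha^\kappa_{j_k}-\frac{\tilde f}{A_{k-1}G_k(j_k,j_{k-1})}=0 .$$
Its only other targets are in $D_{k+1}$. By downward induction, all drivers have zero backward signal. So does every inhibitor, because either it or its only target is inactive. The same then holds for the circuit, the copies and the constant neurons, which reach the output only through inhibitors.

*Passing to the limit.* Rescale all neurons other than the carriers and sensors until their forward signals are below $\kappa$. Their backward signals remain zero. Rescale the sensors $Z_k$ with $k<m-2$ by $\kappa^{-1/2}$, so that both of their signals are $O(\sqrt\kappa)$. Letting $\kappa\to0$ proves the lemma. ∎

### 5.2 Signals that cancel

Fix a prime $r$ and put $\rho=r/(r-1)\le2$. For each digit $p\in\mathbb F_r$, define
$$u_p=\frac{re_p-\mathbf 1}{r-1}\in\mathbb R^r .$$
Then $u_p^Te_p=1$, $\|u_p\|^2=\rho$ and $\sum_pu_p=0$. Thus $u_p$ is an admissible backward signal for the forward signal $e_p$, and yet it has mean zero over $p$. The next lemma, proved in App. II, turns this into near orthogonality.

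**Lemma 4 (Code).** *For all $L,M\ge1$ there are $M$ words $(p_0,\dots,p_L)\in\mathbb F_r^{L+1}$ for which the Gram matrix $\Gamma$ of the vectors $(u_{p_l}\otimes e_{p_{l-1}})_{l=1}^L$ satisfies*
$$(L-r^2M)\,I\preceq\Gamma\preceq(\rho^2L+2r^2M)\,I .$$

### 5.3 The routes

Fix an integer $q\ge1$. The states are the pairs $(a,p)\in\{1,\dots,q\}\times\mathbb F_r$, with
$$\alpha_{(a,p)}=e_a\otimes e_p,\qquad\beta_{(a,p)}=e_a\otimes u_p .$$
Choose a linear function $t(x)$ that takes distinct values on the inputs, and order the samples by it. A *run* is a possibly empty set of consecutive samples. Cut the samples into $q^2$ runs, called *groups*, each of size at most
$$\nu=\lceil n/q^2\rceil,$$
and name the groups by the pairs $(a',a'')\in\{1,\dots,q\}^2$.

For $k\le7$, the state $j_k$ is constant. For $8\le k\le m-3$, we set $j_k=(a_k,p_k)$, where $a_k=a'$ for even $k$ and $a_k=a''$ for odd $k$. Different groups therefore use different connections. The last state $j_{m-2}$ is one of two states with output values $\pm1$, chosen according to the label.

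It remains to choose the digits. Telling many samples apart takes many layers, and these layers contribute to the Hessian too. We therefore refine the groups gradually. For $m\ge64$, let $M$ be the least power of two with $M\ge\min\{\nu,m/64\}$. Then
$$M<2\nu,\qquad8M\le m/4 .$$
For $1\le2^s<M$, *stage $s$* consists of the indices $8\cdot2^s\le k<16\cdot2^s$. The last stage, for which $2^s=M$, consists of $8M\le k\le m-3$. In stage $s$, we cut each group into $2^s$ runs of at most $\lceil\nu/2^s\rceil$ samples. These runs take as their digits the $2^s$ words of Lemma 4 whose length is that of the stage.

We show in App. III that a circuit of width $O(q+r)$ makes $j_k$ available at layer $k-3$ for all $3\le k\le m-3$.

### 5.4 The spectrum

Consider the limiting matrices $K_k$ given by Lemma 3. Call the eleven layers with $k\le8$ or $k\ge m-2$ *outer*, and the others *inner*. In an outer layer, each sample's gradient has squared norm at most $2R^2$, so $\|K_k\|\le2nR^2$. In an inner layer, $K_k(i,i')=y_iy_{i'}P_k(i,i')$, where
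$$P_k(i,i')=\langle\beta_{j_k(i)},\beta_{j_k(i')}\rangle\,\langle\alpha_{j_{k-1}(i)},\alpha_{j_{k-1}(i')}\rangle .$$
The signs do not affect eigenvalues. Since $(a_k,a_{k-1})$ determines the group, $P_k$ is block diagonal with one block per group. Bounding each block by its trace gives $\|P_k\|\le2\nu$.

We use this crude bound for the first layer of each stage. Summing over the remaining layers of stage $s$ gives, within each group, the Gram matrix of the vectors of Lemma 4, each repeated at most $\lceil\nu/2^s\rceil$ times. If the stage has length $L_s$, then
$$\Big\|\sum_{k\text{ inner, in stage }s}P_k\Big\|\le2\nu+\lceil\nu/2^s\rceil\,\big(\rho^2L_s+2r^22^s\big).\tag{3}$$
Since $\lceil\nu/2^s\rceil2^s\le3\nu$, this is $O(r^2\nu)$ for every stage but the last. For the last stage it is at most $\rho^2m\lceil\nu/M\rceil+O(r^2\nu)$.

Now set $\pi_k=(qR)^{-2}$ for the outer layers and $\pi_k=2^s/M$ for the inner layers of stage $s$. Apply the layer rescaling with $c_k=\Lambda\pi_k$, where $\Lambda=(\prod_k\pi_k)^{-1/m}$. Because $\sum_{2^s<M}8\cdot2^s\log(M/2^s)\le16M\log2$,
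$$1\le\Lambda\le\exp\Big(\frac{22\log(qR)+12M}{m}\Big).\tag{4}$$
The outer layers contribute at most $22\nu$ to $\|\sum_k\pi_kK_k\|$. The weights $2^s/M$ of the stages before the last sum to less than $1$. The rescaled limiting Gram matrix therefore satisfies
$$\|K\|\le\Lambda\big(\rho^2m\lceil\nu/M\rceil+O(r^2\nu)\big).\tag{5}$$

To finish, take $r=2$ and $q=\lfloor w/C_0\rfloor$. The universal constant $C_0$ is chosen so that everything except the network $F$ of A2 fits in width $w/2$. We must also make the label available at layer $m-5$. In case (b), we run $F$ in the remaining width and threshold its output. In case (a), we have $3\nu\le m/2$ for large $C$, and we look up the label using Lemma S1.

Lemma 3 now gives a sequence in $\Omega$ whose Gram matrices tend to $K$. By A1 and (4), $\Lambda=O(1)$. By the choice of $M$, $m\lceil\nu/M\rceil\le m+64\nu$. Hence
$$\lambda^*\le\frac2n\|K\|=O\Big(\frac{m+\nu}{n}\Big)=O\Big(\frac mn+\frac1{w^2}\Big)=O\Big(\frac m{\min\{n,N\}}\Big).\qquad∎$$

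For later use, note that each sample's limiting gradient has squared norm at most $2\Lambda m=O(m)$.

## 6 Related Work

**Flattest minima of linear networks.** Following Mulayoff & Michaeli (2020), Marion & Chizat (2024) bounded the least sharpness for scalar outputs and general inputs. Kamber & Parhi (2026) expressed the sharpness of every minimum in deep matrix factorization. Fang et al. (2026) found the least sharpness for every input covariance, and quantified the cost of unequal gains. Inequality (2) adapts the AM–GM argument of this line of work, and Lemma 2(i) adapts the scaling argument of Marion & Chizat. For identity (1), see Liang et al. (2019).

**Flat minima of ReLU networks.** Mulayoff et al. (2021) and Nacson et al. (2023) studied the stable minima of networks with one hidden layer. The closest work to ours is that of Wen et al. (2023), who use the same deep architecture. They show that if the inputs are the vertices of their convex hull, then a network of width $n$, with one neuron per sample in each layer, minimizes the trace of the Hessian. The trace bound in Lemma 1 is essentially theirs. Their network has orthogonal gradients, so it also attains the first bound of that lemma, using about $mn^2$ parameters. Theorem 2 needs only $O(n)$ parameters, and Theorem 1 also covers $N\ll n$. By Lemma 2(ii), networks of their type cannot be near optimal when $\min\{n,N\}\gg w^2$.

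**Conditioning and stability.** Bombari et al. (2022) bound the smallest eigenvalue of $K$ with a nearly linear number of parameters, for random data and random weights. Theorem 2 controls the whole spectrum for arbitrary inputs, at a specially chosen minimum. The stability estimates used for Theorem 4 are of a known kind (Wu et al., 2018; Wu & Su, 2023; Mulayoff & Michaeli, 2024). What is new there is a minimum that meets them for all batch sizes at once.

**Constructions.** Storing order $w^2$ values per layer is a known technique (Yun et al., 2019; Daubechies et al., 2022), as is digit extraction (Bartlett et al., 1998). Fiat et al. (2019) studied networks whose gates are separated from their values. The words in Lemma 4 are maximal-length shift register sequences (Golomb, 1967). We know of no precedent for the cancellation between drivers and sensors in Lemma 3.

## 7 Conclusion

The least sharpness of a deep ReLU network is, up to a constant, its depth divided by the smaller of the number of samples and the number of parameters. Under linear overparameterization the leading constant is explicit. The balanced and coupled paths of linear networks then reappear in approximate form, one for each dominant sample.

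These results concern the loss landscape, and we do not claim that training finds the minima we construct. They use large and finely tuned weights, and the Hessian may describe the loss only in a very small neighborhood of them. Large weights are unavoidable: by Lemma 2(i), sharpness does grow linearly with depth among networks whose layers have bounded norms. Our analysis also relies on the absence of biases after the first layer. An output bias alone puts a constant floor under the sharpness (Galli et al., 2026). We leave open the exact constant for $n\gtrsim N$, and the case of sublogarithmic depth.

# Supplementary Material

## I Proof of Lemma 2

Let $\hat g=\hat{\mathbb E}g$. Since $H_\theta\succeq2\hat g\hat g^T$, we have $\lambda_{\max}(H_\theta)\ge2\sum_k\|\hat g_k\|_{\rm F}^2$. By (1), $\langle\hat g_k,W_k\rangle=1$, and the Cauchy–Schwarz inequality gives (i).

For (ii), identity (1) gives $\delta_k=h_k/\|h_k\|^2$, so $g_k=h_kh_{k-1}^T/\|h_k\|^2$. For $1<k<m$, this matrix is entrywise nonnegative, and so is the last column of $g_1$. On its active neurons, $h_{m-1}$ is a positive multiple of $\delta_{m-1}=yW_m^T$. Thus the nonzero entries of $g_m=yh_{m-1}^T$ have the signs of the corresponding entries of $W_m$.

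None of these entries can cancel when we average over the samples. Comparing the entrywise $\ell_1$ and $\ell_2$ norms therefore gives
$$\|\hat g_k\|_{\rm F}\ge\frac1w\,\hat{\mathbb E}\Big[\frac{c_{k-1}}{c_k}\Big],\qquad\text{where } c_0=1\text{ and }c_k=\|h_k\|\text{ for }k\ge1 .$$
For each sample, the $m$ ratios have product $1$. Hence $\sum_k\|\hat g_k\|_{\rm F}\ge m/w$, and so $\sum_k\|\hat g_k\|^2_{\rm F}\ge m/w^2$. ∎

## II Proof of Lemma 4

Let $Q$ be the power of $r$ with $rM<Q\le r^2M$. Let $\zeta$ generate the multiplicative group of $\mathbb F_Q$. Since $Q>r$, we have $\zeta\notin\mathbb F_r$. Fix a nonzero $\mathbb F_r$-linear map $\varphi:\mathbb F_Q\to\mathbb F_r$. Choose $M$ distinct elements $\xi\in\mathbb F_Q$, and give $\xi$ the word $p_l=\varphi(\zeta^l\xi)$.

The map $\xi\mapsto(\varphi(\zeta\xi),\varphi(\xi))$ is onto $\mathbb F_r^2$. Indeed, if $\varphi((a\zeta+b)\xi)=0$ for all $\xi$, with $a,b\in\mathbb F_r$, then $a\zeta+b=0$, and so $a=b=0$. Since $\sum_pu_p=0$, the function
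$$\chi(\xi)=\langle u_{\varphi(\zeta\xi)},u_0\rangle\,\mathbb 1[\varphi(\xi)=0]$$
sums to zero over $\mathbb F_Q$. Also, $\chi(0)=\rho$.

The inner product $\langle u_p,u_{p'}\rangle$ depends only on $p-p'$. So position $l$ contributes to $\Gamma$ the positive semidefinite matrix with entries $\chi(\zeta^{l-1}(\xi-\xi'))$. If $\xi\ne\xi'$, the argument runs through all nonzero field elements as $l$ runs through $Q-1$ consecutive positions. Every such period thus contributes
$$\rho\,(QI-\mathbf 1\mathbf 1^T).$$
The eigenvalues of this matrix lie between $\rho(Q-M)\ge Q$ and $\rho Q$. Rounding the number of periods down and up gives
$$\Big(\frac L{Q-1}-1\Big)Q\,I\preceq\Gamma\preceq\Big(\frac L{Q-1}+1\Big)\rho Q\,I .$$
The lemma follows from $1\le Q/(Q-1)\le\rho\le2$ and $Q\le r^2M$. ∎

## III Computing the Routes

Two operations on an available quantity $z$ each take one layer. We can *keep* it, since $z=[z+T]_+-T$. We can also *threshold* it, since $\mathbb 1[z\ge0]=[Tz+1]_+-[Tz]_+$. Both identities hold on the finite training set when $T$ is large. We keep $t$ available throughout.

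**Lemma S1 (Lookup).** *Cut the samples into at most $Lq^2$ runs, and let $V$ be a nonnegative quantity that is constant on each run. Then $V$ can be made available using any $3L$ consecutive layers, with $O(q)$ neurons in each.*

*Proof.* It suffices to treat $q^2$ consecutive runs in three layers, producing zero on all other samples. We then repeat this $L$ times and keep the partial sum.

Index the runs by $(a,b)\in\{1,\dots,q\}^2$ in lexicographic order. Write run $(a,b)$ as $\{t_{a,b-1}\le t<t_{a,b}\}$, with nondecreasing endpoints and $t_{a,q}=t_{a+1,0}$. Let $V_{a,b}$ be its value, taken to be $0$ if the run is empty.

The first layer makes available the indicators $\chi_a=\mathbb 1[t\ge t_{a,0}]-\mathbb 1[t\ge t_{a,q}]$, and hence also $t_b=\sum_at_{a,b}\chi_a$. The second layer keeps the $\chi_a$ and makes available $\chi'_b=\mathbb 1[t\ge t_{b-1}]-\mathbb 1[t\ge t_b]\in\{0,1\}$. The third makes available
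$$\sum_b\Big[\sum_aV_{a,b}\chi_a-(1-\chi_b')\max V\Big]_+ .$$
This equals $V_{a,b}$ on run $(a,b)$, and it is zero when all the $\chi_a$ vanish. ∎

Two lookups make the group names $a',a''$ available at layer $3$, and we keep them from then on.

Identify digits with $0,\dots,r-1$, and encode a sample's word in stage $s$ as the integer with these base-$r$ digits. This integer is constant on each of $2^sq^2$ runs. We look it up in the layers $5\cdot2^s-3,\dots,8\cdot2^s-4$. These ranges are disjoint for different stages.

Each following layer extracts one digit. If $V$ has $L$ digits left, its leading digit is $\sum_{p=1}^{r-1}\mathbb 1[V\ge pr^{L-1}]$, and the remainder is an affine function of $V$ and that digit. This takes $O(r)$ neurons. Since the stage begins at index $8\cdot2^s$, the digit $p_k$ becomes available at layer $k-3$.

Numbering the states lexicographically makes $j_k$ an affine function of $(a_k,p_k)$. The total width is $O(q+r)$, as claimed.

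## IV Proof of Theorem 2

The lower bound follows from Lemma 1. Multiplying all weights by $c>0$ multiplies the output by $c^m$ and $K$ by $c^{2(m-1)}$, so we may assume that $\tau=1$.

Let $\varepsilon'=\varepsilon/8$, and fix a prime $r$ with $\rho^2\le1+\varepsilon'$. In this section, implied constants may depend on $\varepsilon$ and $d_y$. The constructions below have width $O(q)$, so we can take $q=\lfloor w/C_0\rfloor$ for a suitable $C_0=C_0(\varepsilon,d_y)$.

For large $C$, both $\nu/m\le1/m+4C_0^2/C$ and $\log(qR)/m\le 1/C$ are as small as we wish. Then $\nu\le M<2\nu$, so each run in the last stage contains at most one sample. Moreover, by (4), $\Lambda$ is as close to $1$ as we wish. By Lemma S1, any function of the sample can be made available at layer $3M\le8M-4$.

### IV.1 Binary labels

We use the construction of Section 5, looking up the labels. By (5), $\|K\|<(1+\varepsilon)m$ for large $C$. Keeping only the layers $8M<k\le m-3$, and applying the lower bound of Lemma 4 in each group, gives
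$$K\succeq(m-3-8M-r^2M)\,I\succ(1-\varepsilon)m\,I .$$
Both strict inequalities also hold sufficiently far along the sequence of Lemma 3. This proves the statement about the spectrum.

### IV.2 Arbitrary labels

**Construction.** Define $z_i\in(0,1]^{d_y}$ by $z_{i,c}=|y_{i,c}|$ if $y_{i,c}\ne0$, and $z_{i,c}=\sqrt{\varepsilon'/d_y}$ otherwise. Then $\|z_i\|^2\le1+\varepsilon'$. We apply Lemma 3 once for each output coordinate $c$. The resulting $d_y$ networks are placed side by side, with zero weights between them and all unused neurons inactive.

Put $k_0=8M$, and call the layers $k_0<k\le k_0+\nu$ the *window*. If sample $i$ is the $l$th member of its group, set $k_i=k_0+l$. We add to each state a binary flag, which does not affect $\alpha$ or $\beta$. The flag of sample $i$ is raised exactly at the indices $k_i-1$ and $k_i$. Since $k_i$ is available at layer $k_0-4$, two thresholds per layer make the flags available in time.

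Both $j_k$ and $j_{k-1}$ are flagged only when $k=k_i$. In that case, the triple $(k,a_k,a_{k-1})$ determines $i$. In network $c$, we may therefore set $G_k=z_{i,c}$ on this pair of states, and let all other table entries equal $1$. The amplitudes of the $d_y$ networks then form the vector
$$A_k(i)=\begin{cases}\mathbf 1,&k<k_i,\\ z_i,&k\ge k_i.\end{cases}$$
The last state in network $c$ is chosen by a lookup to have output value $\operatorname{sgn}(y_{i,c})\in\{0,\pm1\}$. The combined network then fits the data exactly.

The digits before the last stage are unchanged. The digits $p_{k_0},\dots,p_{k_0+\nu}$ are chosen below. For the remaining indices of the last stage, we use the $M$ words of Lemma 4 of the appropriate length. Every sample has its own run in this stage, so App. III applies to any such choice.

**Layers outside the window.** The gradients of different output coordinates are supported on different rows of the weight matrices. Hence $K$ is block diagonal in $c$, and we may fix $c$. Including the derivatives with respect to the zero weights between the networks, the limiting Gram matrix of an inner layer is
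$$K_k(i,i')=\langle\mu_{i,k},\mu_{i',k}\rangle\,P_k(i,i'),\qquad\mu_{i,k}=\frac{y_{i,c}}{A_{k,c}(i)}\,A_{k-1}(i).$$
The vectors $\mu_{i,k}$ do not depend on the digits, and $\|\mu_{i,k}\|^2\le d_y$. Before the window they equal $y_{i,c}\mathbf 1$, and after it they equal $\operatorname{sgn}(y_{i,c})z_i$. In both ranges they are independent of $k$.

For positive semidefinite matrices, the entrywise product satisfies $\|U\circ P\|\le\|P\|\max_iU_{ii}$. This follows from the Schur product theorem applied to $U$ and $\|P\|I-P$. By the argument for (3), each stage before the last therefore has norm $O(\nu)$, and so does layer $k_0$ if it is inner. The inner layers after the window have total norm at most $(1+\varepsilon')\rho^2m+O(\nu)$. In an outer layer, each gradient has squared norm at most $2d_yR^2$. With the weights $\pi_k$, the outer layers contribute $O(\nu)$.

**The window.** Fix a group, and draw the digits $p_{k_0}(i),\dots,p_{k_0+\nu}(i)$ of its samples independently and uniformly. The contribution of the window to this group is $\Phi\Phi^T$, where row $i$ of $\Phi$ is
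$$\big(\mu_{i,k}\otimes u_{p_k(i)}\otimes e_{p_{k-1}(i)}\big)_{k_0<k\le k_0+\nu}.$$
The matrix $\Phi$ has at most $\nu$ rows and $\nu d_yr^2$ columns. For fixed unit vectors $\xi$ and $\zeta=(\zeta_k)_k$,
$$\xi^T\Phi\zeta=\sum_k\sum_i\xi_i\,\big\langle\zeta_k,\ \mu_{i,k}\otimes u_{p_k(i)}\otimes e_{p_{k-1}(i)}\big\rangle .$$
Reveal the digits in order of $k$, and then of $i$. Since $\sum_pu_p=0$, the summands are martingale differences. They are bounded by $\sqrt{2d_y}\,|\xi_i|\,\|\zeta_k\|$, and the squares of these bounds sum to $2d_y$. Azuma's inequality gives
$$\Pr(\xi^T\Phi\zeta>T)\le e^{-T^2/(4d_y)} .$$
The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$, and $\|\Phi\|$ is at most twice the maximum of $\xi^T\Phi\zeta$ over two such nets. The probability that $\|\Phi\|>2T$ for some output coordinate is thus at most
$$d_y\,9^{2\nu d_yr^2}e^{-T^2/(4d_y)} .$$
This is less than $1$ for a suitable $T^2=O(\nu)$. We fix a successful choice of digits in each group. The window then has norm $O(\nu)$.

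**Conclusion.** After the layer rescaling of Section 5.4,
$$\|K\|\le\Lambda\big((1+\varepsilon')^2m+O(\nu)\big)<(1+\varepsilon)m$$
for large $C$. Since $\lambda^*\le\frac2n\|K\|$, the theorem follows. ∎

## V Proof of Theorem 3

Since $H_\theta\succeq2\hat{\mathbb E}[gg^T]$, the Gram matrix of the vectors $g$ of the $n$ samples has norm at most $(1+\varepsilon)m\tau^{2(1-1/m)}$. Dominant samples have $\gamma\ge\tau^{2(1-1/m)}$. So the Gram matrix of their normalized gradients $\tilde g=g/\sqrt\gamma$ has norm at most $(1+\varepsilon)m$. By (2), each dominant sample satisfies
$$m\le\|\tilde g\|^2\le(1+\varepsilon)m,\qquad\sum_k\|\tilde g_k-\psi_k\|_{\rm F}^2\le\varepsilon m .$$

The block $\psi_k$ has unit norm, and the component of $\tilde g_k$ along it is $b_k$. Thus $\|\tilde g_k-\psi_k\|_{\rm F}\ge|b_k-1|$, which proves (i). The distance from $\psi_k$ to the line spanned by $\tilde g_k$ is $\sin\angle(\delta_k,h_k)$, which proves (ii).

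For two distinct dominant samples, testing the Gram matrix on $(1,\pm1)/\sqrt2$ gives $|\langle\tilde g,\tilde g'\rangle|\le\varepsilon m$. Therefore
$$|\langle\psi,\psi'\rangle|\le|\langle\tilde g,\tilde g'\rangle|+\|\psi-\tilde g\|\,\|\psi'\|+\|\tilde g\|\,\|\psi'-\tilde g'\|\le m\big(\varepsilon+\sqrt\varepsilon+\sqrt{2\varepsilon}\big)\le4m\sqrt\varepsilon .$$
The blocks $k=1$ and $k=m$ each contribute at least $-1$ to $\langle\psi,\psi'\rangle$. Removing them gives (iii). ∎

## VI Proof of Theorem 4

Write $H=H_\theta$. For binary labels, $\hat H$ is $2/B$ times the sum of $gg^T$ over the batch. Hence
$$\mathbb E\hat H=H,\qquad\mathbb E\hat H^2=\Big(1-\frac1B\Big)H^2+\frac4B\,\hat{\mathbb E}\big[\|g\|^2gg^T\big].\tag{S1}$$

**Upper bound.** Suppose that $\theta$ is stable. Then $\mathbb E\xi_t=(I-\eta H)^t\xi_0$ is bounded for every $\xi_0$. By Lemma 1,
$$\eta\le\frac2{\lambda_{\max}(H)}\le\frac{\min\{n,N\}}m .$$

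The second moment $\mathbb E[\xi_t\xi_t^T]$ evolves by the map $\mathcal T(U)=\mathbb E[(I-\eta\hat H)U(I-\eta\hat H)]$, which is self-adjoint on symmetric matrices. The matrices $\xi_0\xi_0^T$ span that space, so the powers of $\mathcal T$ are bounded and its eigenvalues are at most $1$. In particular, $\langle I,\mathcal T(I)\rangle\le\langle I,I\rangle$, which reads
$$\eta\operatorname{tr}\mathbb E\hat H^2\le2\operatorname{tr}H .$$
By (S1) and Jensen's inequality, $\operatorname{tr}\mathbb E\hat H^2\ge(\operatorname{tr}H)^2/B$. Using Lemma 1 again, $\eta\le2B/\operatorname{tr}H\le B/m$.

**Lower bound.** Section 5.4 provides a point $\theta\in\Omega$ with $\lambda_{\max}(H)=O(m/\min\{n,N\})$ and with $\|g\|^2=O(m)$ for every sample. By (S1), there is a universal constant $C'$ such that
$$\mathbb E\hat H^2\preceq\frac{C'm}{\min\{B,n,N\}}\,H .$$
For $\eta\le2\min\{B,n,N\}/(C'm)$, it follows that $\mathbb E(I-\eta\hat H)^2\preceq I$. Thus $\mathbb E\|\xi_t\|^2$ is nonincreasing, and $\theta$ is stable. ∎
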